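\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\title{How Many Components Decouple in the\\ Dynamical Functional Theory of Compressed Sensing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical functional theory replaces the $K$ component trajectories of an iterative compressed sensing algorithm by independent copies of one effective process. We determine how many components can be replaced at once. The observation matrix is drawn from an invariant ensemble whose spectral moments converge at rate $1/K$, and the non-linear updates need not be continuous. For any fixed number of iterations and $2\le k\le K$, the total variation distance between $k$ components and $k$ independent copies is of exact order $k/K$. For a positive fraction of the components we find the limiting likelihood ratio, which is a Gaussian tilt of finitely many order parameters. From three iterations on, the distance tends to one exactly when $k/K\to1$. Rare events nevertheless obey the Poisson law of independent components over the whole signal.
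\end{abstract}

\section{Introduction}
Let a signal $\matr x\in\RR^K$ with independent and identically distributed (iid) entries be observed through
\begin{equation}
\matr y=\matr A\matr x+\matr n,
\end{equation}
where $\matr A$ is an $N\times K$ random matrix and $\matr n$ is white Gaussian noise of variance $1/\xi$. Put $\matr J\triangleq\xi{\bf I}-\xi\matr A^\dagger\matr A$ and $\matr h\triangleq\xi\matr A^\dagger\matr y$. Many recovery algorithms, among them approximate message passing (AMP) \cite{DMM} with non-random coefficients, have the form
\begin{equation}
\matr m(t)=f_t(\matr\gamma(0),\ldots,\matr\gamma(t-1)),\qquad
\matr\gamma(t)=\matr h+\matr J\matr m(t),\qquad 0\le t<T,\label{dyn}
\end{equation}
where $f_0$ is a constant and the functions $f_t$ act componentwise.

\c{C}akmak, Opper, Winther and Fleury \cite{COWF} analyze \eqref{dyn} for invariant matrix ensembles by dynamical functional theory (DFT). Their saddle-point computation writes the averaged generating functional as a product of $K$ factors \cite[Eq.~(13)]{COWF}. Each factor describes the same scalar effective process and carries an error $e^{O(1/K)}$. On this basis they regard the components of the trajectory as iid. They then design the single-step memory algorithm, whose field is a multiple of the signal plus iid Gaussian noise.

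A product of $K$ such errors need not be close to one. In fact, the symmetry of $\matr J$ forces the exact identity
\begin{equation}
(\matr m(1)-\matr m(0))^\dagger(\matr\gamma(2)-\matr\gamma(0))
=(\matr m(2)-\matr m(0))^\dagger(\matr\gamma(1)-\matr\gamma(0)),\label{sym}
\end{equation}
which independent copies of the effective process do not satisfy. So \emph{how many components can be treated as independent, and what is their joint law when there are too many?} The question matters whenever many components are used jointly, as in multiple testing or in the decoding of an outer code.

We answer both parts in total variation. The error for $k\ge2$ components is of exact order $k/K$, so they decouple if and only if $k=o(K)$. For $k\sim\beta K$ with $0<\beta<1$, the joint law is asymptotically the iid law tilted by a Gaussian function of the empirical order parameters.

Section~II gives the assumptions and recalls the effective process, and Section~III states the results. Section~IV removes the random matrix from the dynamics. Sections~V and~VI establish the rate and the limiting likelihood ratio. Section~VII concludes.

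\subsection{Related works}
The decoupling principle for a fixed number of components appears in \cite{GuoVerdu} for the static problem and is proved for AMP in \cite{BM}. For invariant ensembles, the DFT predictions originate in \cite{OCW}. Limits of empirical distributions are proved in \cite{RSF,Takeuchi,Fan,LiuMa,FMWW}. Discontinuous denoisers in AMP are studied in \cite{RTA}.

Finite-size results include concentration inequalities \cite{RV}, bounds for single components and smooth test functions \cite{Han}, and Wasserstein bounds for asymmetric Langevin dynamics \cite{AH}. The closest are those of \c{C}akmak and Caire \cite{CC} for semi-unitary matrices and of Reeves \cite{Reeves} for Gaussian matrices. For Lipschitz updates, they couple the whole trajectory to iid copies within Euclidean distance $O(1)$. For $k$ components this gives a Wasserstein distance $O(\sqrt{k/K})$. It does not control total variation or identify the likelihood ratio.

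The rate $k/K$ is known for points on a sphere \cite{DF} and for mean-field diffusions without disorder \cite{Lacker}. Gaussian limiting profiles for $k\sim\beta K$ occur in \cite{DF} and in the Curie--Weiss model \cite{JKLM}.

We borrow three techniques. These are the conditioning of Haar matrices \cite{RSF,Takeuchi} in the sequential form of \cite{Lu,CC}, the orthogonal decomposition of iterates in \cite{DSL,LiuMa}, and the passage from a global $L^2$ bound to marginals by an orthogonal expansion, as in \cite{HNW}.

\subsection{Notations}
Transposition is written $(\cdot)^\dagger$, and $\mathcal G,\hat{\mathcal G},\mathcal C,\mathcal C_\phi$ are $T\times T$ matrices indexed from $0$. We use $\PP$ and $\EE$ for the system of size $K$, and $\langle\cdot\rangle$ for averages over the limiting scalar variables or iid copies of them. The Gaussian and chi-square densities are $\mathcal N(\cdot;\cdot,\cdot)$ and $\chi^2_j(\cdot)$. For $I\subseteq[K]\triangleq\{1,\ldots,K\}$, the subscript $I$ selects rows. The Euclidean norm of an array of fixed size is $|\cdot|$, and $\Rightarrow$ is convergence in law. A Borel function of at most polynomial growth is called \emph{tame}. The constants $C,c>0$ may change from line to line but do not depend on $k$ or $K$. We always take $K$ sufficiently large.

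\section{Preliminaries}
The horizon $T$ and the precision $\xi$ are fixed, and $\matr A,\matr x,\matr n$ are independent.

\begin{assumption}\label{A1}
For every orthogonal $\matr O$, the matrix $\matr O^\dagger\matr J\matr O$ has the law of $\matr J$. For some $J_0$ we have $\PP(\|\matr J\|>J_0)\le Ce^{-cK}$. There is a compactly supported law $\mu$ with mean zero and positive variance such that, for each integer $p\ge1$ and with constants depending on $p$,
\begin{equation}
\PP\Big(\Big|\frac1K\tr\matr J^p-\int\lambda^p\,{\rm d}\mu\Big|>u\Big)\le Ce^{-cKu},\qquad 0<u\le1.\label{rigid}
\end{equation}
\end{assumption}

With $N=\alpha K+O(1)$ and $0<\alpha<1$, this covers both examples of \cite{COWF}. For (i) iid Gaussian entries of variance $1/N$, it follows from Gaussian concentration \cite{GZ} and the $O(1/K)$ bias of Wishart moments. For (ii) the row-orthogonal ensemble, the spectrum is non-random and \eqref{rigid} is immediate.

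\begin{assumption}\label{A2}
The prior is sub-Gaussian and is not a point mass. Each $f_t$ is Borel and has at most linear growth. For $t\ge1$, $f_t$ is non-linear in its last argument: it does not agree almost everywhere with a constant multiple of $\gamma(t-1)$ plus a function of the earlier arguments.
\end{assumption}

Conditioning on $\|\matr J\|\le J_0$ changes all laws by $O(e^{-cK})$ in total variation and preserves Assumption~\ref{A1}. In the proofs we therefore take $\|\matr J\|\le J_0$ almost surely.

\subsection{The effective process}
Set $\matr e(t)\triangleq\matr m(t)-\matr x$ and $\matr r(t)\triangleq\matr\gamma(t)-\xi\matr x$. Then
\begin{equation}
\matr r(t)=\matr J\matr e(t)+\matr\nu,\qquad\matr\nu\triangleq\xi\matr A^\dagger\matr n,\label{err}
\end{equation}
and, given $\matr A$, the vector $\matr\nu$ is centered Gaussian with covariance $\xi{\bf I}-\matr J$.

Let ${\rm R}(\omega)=\sum_{n\ge1}c_n\omega^{n-1}$ be the R-transform of $\mu$, so $c_1=0$ and $c_2>0$. The effective process of \cite[Sec.~III]{COWF} is scalar. It keeps the relations between $x,m,\gamma,e,r$ given by $f_t$ and the definitions above, and replaces \eqref{err} by
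\begin{equation}
r(t)=\phi(t)+\sum_{\tau<t}\hat{\mathcal G}(t,\tau)e(\tau),\qquad\hat{\mathcal G}={\rm R}(\mathcal G).\label{eff}
\end{equation}
Here $\phi$ is a centered Gaussian process, independent of $x$, with covariance
\begin{equation}
\mathcal C_\phi=\xi\matr1\matr1^\dagger
-\sum_{n\ge1}c_n\sum_{j=0}^{n-1}\mathcal G^j\matr1\matr1^\dagger(\mathcal G^\dagger)^{n-1-j}
+\sum_{n\ge2}c_n\sum_{j=0}^{n-2}\mathcal G^j\mathcal C(\mathcal G^\dagger)^{n-2-j},\label{cov}
\end{equation}
where $\matr1$ is the all-ones vector and $\mathcal C(t,\tau)=\langle e(t)e(\tau)\rangle$. The response matrix $\mathcal G$ is strictly lower triangular. We define it by requiring that $\sum_{\tau<t}\mathcal G(t,\tau)\phi(\tau)$ be the $L^2$ projection of $e(t)$ on the span of $\phi(0),\ldots,\phi(t-1)$. For Lipschitz updates, Gaussian integration by parts gives the definition $\mathcal G(t,\tau)=\langle\partial m(t)/\partial\phi(\tau)\rangle$ of \cite{COWF}. Lemma~\ref{copy} will show that these equations define the process recursively.

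\subsection{Conditioned Gaussian vectors and changes of measure}
Let $\matr B$ be a $K\times d$ matrix, $M_I\triangleq\matr B_I^\dagger\matr B_I$, and $\matr\zeta$ a standard Gaussian vector in $\RR^K$. If $M_I$ is nonsingular and $|I|>d$, the pair $(\matr B_I^\dagger\matr\zeta_I,\|\matr\zeta_I\|^2)$ has density
\[
\pi_I(\vartheta,\rho)=\mathcal N(\vartheta;0,M_I)\,\chi^2_{|I|-d}(\rho-\vartheta^\dagger M_I^{-1}\vartheta).
\]
Conditioning $\matr\zeta$ on $(\matr B^\dagger\matr\zeta,\|\matr\zeta\|^2)=(\vartheta,\rho)$ means drawing it uniformly from the sphere defined by these equations. Suppose that this sphere has positive radius, that $M_{I^c}$ is nonsingular and that $|I^c|\ge d+3$. By Bayes' rule, $\matr\zeta_I$ then has density
\begin{equation}
\ell=\frac{\pi_{I^c}(\vartheta-\matr B_I^\dagger\matr\zeta_I,\ \rho-\|\matr\zeta_I\|^2)}{\pi_{[K]}(\vartheta,\rho)}\label{bayes}
\end{equation}
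relative to the standard Gaussian law. Given $\matr\zeta_I$, the vector $\matr\zeta_{I^c}$ is again a conditioned Gaussian vector.

We also use Le Cam's lemmas \cite[Lemma~6.4, Thm.~6.6]{vdV} in the following form. Let $L_K$ be the density of the absolutely continuous part of a law $Q'_K$ relative to a law $P'_K$. Suppose that $(X_K,L_K)\Rightarrow(X,L)$ under $P'_K$ and that $L$ has mean one. Then $Q'_K$ is contiguous to $P'_K$, and under $Q'_K$ the law of $X_K$ converges to the law of $X$ weighted by $L$. If $L>0$, the contiguity is mutual.

\section{The Results on Decoupling}
We call $z_i\triangleq(x_i,r_i(0),\ldots,r_i(T-1))$ the $i$th \emph{row}. It determines $m_i(t)$ and $\gamma_i(t)$ for all $t<T$. The rows are exchangeable. Let ${\rm Q}_k$ be the law of $(z_1,\ldots,z_k)$, averaged over $\matr A,\matr x,\matr n$. Let ${\rm P}$ be the law of a row of the effective process, and put
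\[
\Delta_{k,K}\triangleq d_{\rm TV}({\rm Q}_k,{\rm P}^{\otimes k})=\sup_E|{\rm Q}_k(E)-{\rm P}^{\otimes k}(E)|.
\]

\begin{theorem}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, for all large $K$,
\begin{equation}
c\,\frac kK\le\Delta_{k,K}\le C\,\frac kK,\qquad 2\le k\le K.
\end{equation}
The upper bound also holds for $k=1$.
\end{theorem}

In particular, the generating functional $\EE\exp({\rm i}\sum_t\matr\gamma(t)^\dagger\matr l(t))$ differs from its DFT product form by at most $Ck/K$. This is uniform over all sources $\matr l(t)$ supported on a common set of $k$ components.

To describe a positive fraction of the rows, consider the centered products of two of the variables $e(0),r(0),\ldots,e(T-1),r(T-1)$, squares included. Let the entries of the vector $v$ be an orthonormal basis of their span in $L^2({\rm P})$. The fluctuation of the order parameters of $k$ rows is
\[
Y_k\triangleq k^{-1/2}\sum_{i\le k}v(z_i).
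\]

\begin{theorem}\label{T2}
Under Assumptions~\ref{A1} and~\ref{A2}, the following hold.
\begin{enumerate}
\item[(a)] $Y_K\Rightarrow\mathcal N(0,\Gamma)$, where $\Gamma$ is determined by the finite linear recursion \eqref{rec} below.
\item[(b)] Let $k/K\to\beta\in(0,1)$ and $\Gamma_\beta\triangleq(1-\beta){\bf I}+\beta\Gamma$. The density of the absolutely continuous part of ${\rm Q}_k$ satisfies
\begin{equation}
\frac{{\rm dQ}_k}{{\rm dP}^{\otimes k}}-\frac{\mathcal N(Y_k;0,\Gamma_\beta)}{\mathcal N(Y_k;0,{\bf I})}\to0\label{LR}
\end{equation}
in ${\rm P}^{\otimes k}$-probability. The two laws are mutually contiguous, and
\begin{equation}
\Delta_{k,K}\to d_{\rm TV}\big(\mathcal N(0,\Gamma_\beta),\mathcal N(0,{\bf I})\big)\in(0,1).\label{profile}
\end{equation}
\item[(c)] If $T\ge3$, then $\Gamma$ is singular, and $\Delta_{k,K}\to1$ if and only if $k/K\to1$.
\end{enumerate}
\end{theorem}

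Despite (c), counts of rare events do not detect the dependence.

\begin{corollary}\label{Cor}
Let $D_K$ be Borel sets with $K\,{\rm P}(D_K)\to\varrho\in(0,\infty)$. The number of $i\in[K]$ with $z_i\in D_K$ converges in law to a Poisson variable of mean $\varrho$.
\end{corollary}

For instance, the single-step memory design of \cite{COWF} produces a field $\psi(t)$ that equals $\sigma_x(t)x+\theta(t)$ in the effective process, with $\theta(t)\sim\mathcal N(0,\mathcal C_\theta(t,t))$. If $u_K$ is the upper $\varrho/(2K)$ quantile of the standard Gaussian law, Corollary~\ref{Cor} gives
\[
\PP\Big(\max_{i\le K}|\psi_i(t)-\sigma_x(t)x_i|\le u_K\sqrt{\mathcal C_\theta(t,t)}\Big)\to e^{-\varrho}.
\]
When $\sigma_x(t)\ne0$, this yields asymptotically exact simultaneous confidence intervals for the whole signal.

\section{The Matrix-Free Dynamics}
Write $z^t\triangleq(x,r(0),\ldots,r(t-1))$ and
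\[
b_t\triangleq(e(0),r(0),\ldots,e(t-1),r(t-1),e(t))^\dagger,\qquad S_t^*\triangleq\langle b_tb_t^\dagger\rangle.
\]
The vector $b_t$ is a function of $z^t$ with linear growth. Let $\matr B_t$ have rows $b_t(z_i^t)^\dagger$, and put $S_t\triangleq\matr B_t^\dagger\matr B_t/K$.

\subsection{A spectral copy of the effective process}
Let $\lambda\sim\mu$ and standard Gaussians $\varepsilon_{-1},\ldots,\varepsilon_{T-1}$ be independent. Put $\hat\nu\triangleq\sqrt{\xi-\lambda}\,\varepsilon_{-1}$.

\begin{lemma}\label{copy}
The effective process is well defined, and $e(0),r(0),\ldots,e(T-1),r(T-1)$ are linearly independent in $L^2({\rm P})$. They have the same matrix of second moments as variables $\hat e(t),\hat r(t)$ that satisfy
\begin{equation}
\hat r(t)=\lambda\hat e(t)+\hat\nu,\qquad
\hat e(t)-\varsigma_t\varepsilon_t\in\operatorname{span}\{\hat e(\tau),\hat r(\tau):\tau<t\},\qquad\varsigma_t>0.\label{hat}
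\end{equation}
\end{lemma}

\begin{IEEEproof}
We use induction on $T$. The process of horizon $T-1$ determines $e(0),\ldots,e(T-1)$, hence $\mathcal G$, $\mathcal C$ and the matrix \eqref{cov}. By triangularity, the leading block of \eqref{cov} is the covariance at horizon $T-1$. The vector $u\triangleq e-\mathcal G\phi$ does not involve $\phi(T-1)$. Each $u(t)$ is orthogonal to every $\phi(\tau)$, by definition for $\tau<t$ and by Gaussian regression for $\tau\ge t$. Hence $\mathcal C_u\triangleq\langle uu^\dagger\rangle=\mathcal C-\mathcal G\mathcal C_\phi\mathcal G^\dagger$.

By the Gram--Schmidt procedure, construct a Gaussian vector $\hat u$ with covariance $\mathcal C_u$ in which $\hat u(t)$ is a combination of earlier entries plus $\varsigma_t\varepsilon_t$, with $\varsigma_t\ge0$. Introduce the formal series
\[
V(\omega)\triangleq\frac1{1+\omega{\rm R}(\omega)-\omega\lambda},\qquad
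W(\omega)\triangleq\frac{V(\omega)-1}{\omega}=(\lambda-{\rm R}(\omega))V(\omega).
\]
They can be evaluated at the nilpotent matrix $\mathcal G$. Set
\[
\hat\phi\triangleq W(\mathcal G)\hat u+\hat\nu V(\mathcal G)\matr1,\qquad
\hat e\triangleq\mathcal G\hat\phi+\hat u,\qquad
\hat r\triangleq\hat\phi+\hat{\mathcal G}\hat e.
\]
Multiplying the first equation by $V(\mathcal G)^{-1}$ gives $\hat\phi=(\lambda-\hat{\mathcal G})\hat e+\hat\nu\matr1$. This is the first relation in \eqref{hat}, and the second follows from triangularity.

The defining identity of the R-transform is $\langle V\rangle=1$. Thus $\langle W\rangle=0$ and $\langle\hat\phi\hat u^\dagger\rangle=0$. Let a prime denote evaluation at a second variable $\omega'$, and put
\[
D_0\triangleq\frac{{\rm R}(\omega)-{\rm R}(\omega')}{\omega-\omega'},\qquad
D_1\triangleq\frac{\omega{\rm R}(\omega)-\omega'{\rm R}(\omega')}{\omega-\omega'}.
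\]
We have $\omega'V'-\omega V=(\omega'-\omega)(1-\omega\omega'D_0)VV'$ and $V'-V=(\omega-\omega')(D_1-\lambda)VV'$. Averaging yields
\[
\langle VV'\rangle=\frac1{1-\omega\omega'D_0},\qquad
\langle WW'\rangle=D_0\langle VV'\rangle,\qquad
\langle\lambda VV'\rangle=D_1\langle VV'\rangle.
\]
Let $\omega$ act on matrices as left multiplication by $\mathcal G$, and $\omega'$ as right multiplication by $\mathcal G^\dagger$. Then \eqref{cov} reads $\mathcal C_\phi=D_0\mathcal C+(\xi-D_1)\matr1\matr1^\dagger$, while $\mathcal C_u=\mathcal C-\omega\omega'\mathcal C_\phi$. Therefore
\[
\langle\hat\phi\hat\phi^\dagger\rangle=(1-\omega\omega'D_0)^{-1}\big[D_0\mathcal C_u+(\xi-D_1)\matr1\matr1^\dagger\big]=\mathcal C_\phi.
\]
So $\mathcal C_\phi$ is positive semidefinite and the process extends to horizon $T$. Moreover, $(\hat\phi,\hat u)$ and $(\phi,u)$ have the same second moments, and hence so do $(\hat e,\hat r)$ and $(e,r)$.

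It remains to prove linear independence at $t=T-1$. By induction, the earlier fields have a positive density given $x$. By Assumption~\ref{A2}, $e(t)$ is then outside the span of its predecessors, so $\varsigma_t>0$. The variable $\lambda\varepsilon_t$ is orthogonal to all predecessors of $\hat r(t)$, including $\hat e(t)$. Its inner product with $\hat r(t)$ is $\varsigma_tc_2>0$, so $\hat r(t)$ is also outside the span of its predecessors.
\end{IEEEproof}

Regressing $\phi(t)$ on its past puts the effective process in the form
\begin{equation}
r(t)=b_t^\dagger a_t^*+\sigma_t^*\zeta_t,\qquad\sigma_t^*>0,\label{innov}
\end{equation}
where the \emph{innovation} $\zeta_t$ is standard Gaussian and independent of $z^t$. In particular, a row is sub-Gaussian under ${\rm P}$.

\subsection{Removal of the random matrix}
Write $\matr J=\matr O^\dagger\matr\Lambda\matr O$ with $\matr O$ Haar distributed and independent of the diagonal matrix $\matr\Lambda$. Take independent standard Gaussian vectors $\matr\varepsilon_{-1},\ldots,\matr\varepsilon_{T-1}$. We may set $\matr\nu=\matr O^\dagger\hat{\matr\nu}$ with $\hat{\matr\nu}=(\xi{\bf I}-\matr\Lambda)^{1/2}\matr\varepsilon_{-1}$.

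Let $\Xi$ collect the numbers $\matr a^\dagger\matr\Lambda^p\matr a'/K$ for $0\le p\le2T$ and $\matr a,\matr a'\in\{\hat{\matr\nu},\matr\varepsilon_0,\ldots,\matr\varepsilon_{T-1}\}$. Let $\Xi^*$ collect the corresponding scalar averages $\langle a\lambda^pa'\rangle$. Bernstein's inequality given $\matr\Lambda$, together with \eqref{rigid}, yields for $0<u\le1$ and every fixed $q\ge1$
\begin{equation}
\PP(|\Xi-\Xi^*|>u)\le Ce^{-cKu^2},\qquad
\EE|\Xi-\Xi^*|^q\le CK^{-q/2},\qquad
|\EE\,\Xi-\Xi^*|\le C/K.\label{Xi}
\end{equation}
By Lyapunov's theorem, $\sqrt K(\Xi-\Xi^*)$ has a centered Gaussian limit. Put $\delta_t\triangleq(S_t-S_t^*,\Xi-\Xi^*)$.

\begin{lemma}\label{free}
The trajectory has the same law as the one generated by
\begin{equation}
\matr r(t)=\matr B_ta_t+\sigma_t\matr o_t,\qquad(a_t,\sigma_t)=\Psi_t(\delta_t).\label{mf}
\end{equation}
Here $\Xi$ is independent of $\matr x$. Given $\mathfrak F_t\triangleq\sigma(\Xi,\matr x,\matr r(0),\ldots,\matr r(t-1))$, the vector $\matr o_t$ is uniform on $\{\matr o:\matr B_t^\dagger\matr o=0,\ \|\matr o\|^2=K\}$. The Borel map $\Psi_t$ does not depend on $K$, is smooth near $0$, and satisfies $\Psi_t(0)=(a_t^*,\sigma_t^*)$.
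\end{lemma}

\begin{IEEEproof}
One iteration consists of $\hat{\matr e}(t)=\matr O\matr e(t)$, $\hat{\matr r}(t)=\matr\Lambda\hat{\matr e}(t)+\hat{\matr\nu}$ and $\matr r(t)=\matr O^\dagger\hat{\matr r}(t)$. We use the following standard fact \cite{RSF,Takeuchi,Lu}. Suppose that adaptive multiplications by $\matr O$ and $\matr O^\dagger$ have revealed $\matr O\matr M=\hat{\matr M}$. Then $\matr O$ is conditionally a uniform isometry between the orthogonal complements of the column spaces of $\matr M$ and $\hat{\matr M}$.

Split $\matr e(t)$ into a combination of its predecessors and an orthogonal residual. Then $\hat{\matr e}(t)$ is the same combination of its own predecessors plus a uniform residual of the same length. We realize the direction of this residual by projecting $\matr\varepsilon_t$. Next split $\hat{\matr r}(t)$ into a combination of its predecessors, with coefficients $a_t$, and an orthogonal residual of length $\sqrt K\sigma_t$. Applying $\matr O^\dagger$ gives \eqref{mf}, with fresh randomness for $\matr o_t$.

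By induction, $\hat{\matr e}(t)$ and $\hat{\matr r}(t)$ are combinations of the vectors $\matr\Lambda^p\hat{\matr\nu}$ and $\matr\Lambda^p\matr\varepsilon_\tau$ with $p\le t+1$ and $0\le\tau\le t$. Their coefficients, and $(a_t,\sigma_t)$, are computed from $S_t$ and $\Xi$ by Gram--Schmidt steps. At $\delta_t=0$ these steps reproduce the variables \eqref{hat}. By Lemma~\ref{copy}, no denominator or radicand vanishes there, so $\Psi_t$ is smooth near $0$. Its value at $0$ is the regression of $\hat r(t)$ on its predecessors. This equals the regression \eqref{innov}, because the second moments agree.
\end{IEEEproof}

From now on we work with \eqref{mf}. Its rows are exchangeable conditionally on $\Xi$.

\section{The Rate of Decoupling}
In view of \eqref{sym}, we cannot expect a density for all $K$ rows. We first bound the density of a small positive fraction of them. We then treat a single row, and an orthogonal expansion covers all sizes in between.

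\subsection{A density bound for blocks}
\begin{lemma}\label{block}
For each $t\le T$ there are $\beta_0>0$ and an event $E$ with the following properties, where $k_0\triangleq\lfloor\beta_0K\rfloor$. The event is invariant under permutations of the first $k_0$ rows, $\PP(E^c)\le Ce^{-cK}$, and every Borel function $\Phi\ge0$ of $(z_1^t,\ldots,z_{k_0}^t)$ satisfies
\begin{equation}
\EE[\Phi1_E]\le C\langle\Phi^2\rangle^{1/2}.\label{L2}
\end{equation}
Moreover, let $g$ be a tame function of $z^t$ with $\langle g\rangle=0$, and let $I\subseteq[K]$. For every fixed $q\ge1$,
\begin{equation}
\EE|z_1^t|^q\le C,\qquad\EE\Big|\frac1K\sum_{i\in I}g(z_i^t)\Big|^q\le CK^{-q/2}.\label{mom}
\end{equation}
If $g$ has at most quadratic growth, then also
\begin{equation}
\PP\Big(\Big|\frac1K\sum_{i\in I}g(z_i^t)\Big|>u\Big)\le Ce^{-cKu^2},\qquad0<u\le1.\label{conc}
\end{equation}
The constants depend on $g$ only through its growth bound.
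\end{lemma}

\begin{IEEEproof}
We first deduce \eqref{mom} and \eqref{conc} from \eqref{L2}. Split $I$ into a bounded number of blocks of size at most $k_0$. By exchangeability, each block can be moved into $[k_0]$. On $E$, apply \eqref{L2} and the inequalities of Rosenthal and Bernstein for iid sums. The event $E^c$ contributes an exponentially small amount, because $\|\matr r(\tau)\|\le C(\sqrt K+\|\matr x\|+\|\matr\varepsilon_{-1}\|)$.

We prove \eqref{L2} by induction, the case $t=0$ being trivial. Suppose that the lemma holds at $t<T$. By \eqref{conc} and \eqref{Xi},
\begin{equation}
\PP(|\delta_t|>u)\le Ce^{-c'Ku^2},\qquad0<u\le1.\label{dtail}
\end{equation}
Take a new $\beta_0\le1/2$, to be fixed below, and let $I=[k_0]$. For a small $u_0$ not depending on $\beta_0$, define
\[
E_\tau\triangleq\big\{|\delta_\tau|\le u_0,\ \ |\matr B_{\tau,I}^\dagger\matr B_{\tau,I}/k_0-S_\tau^*|\le u_0\big\}\in\mathfrak F_\tau,\qquad E\triangleq\bigcap_{\tau\le t}E_\tau.
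\]
The event $E$ has the required symmetry, and $\PP(E^c)\le Ce^{-cK}$ by \eqref{conc} and \eqref{dtail}.

On $E_\tau$, the Gram matrix of the rows of $\matr B_\tau$ outside $I$ is at least $KS_\tau^*/4$. By Stirling's formula, the ratio \eqref{bayes} with $(\vartheta,\rho)=(0,K)$ is then bounded by a constant. Hence the conditional density $q_\tau$ of $\matr r_I(\tau)$ given $\mathfrak F_\tau$ satisfies
\[
q_\tau\le C\,\mathcal N(\cdot\,;\matr B_{\tau,I}a_\tau,\sigma_\tau^2{\bf I}).
\]
Let $p_\tau\triangleq\mathcal N(\cdot\,;\matr B_{\tau,I}a_\tau^*,\sigma_\tau^{*2}{\bf I})$, and let $\ell_\tau$ be $q_\tau/p_\tau$ evaluated at $\matr r_I(\tau)$. Since $\Psi_\tau$ is Lipschitz near $0$, a Gaussian integral gives, on $E_\tau$,
\[
\EE[\ell_\tau^{\,t+1}\mid\mathfrak F_\tau]=\int\frac{q_\tau^{t+2}}{p_\tau^{t+1}}
\le C\exp\big(C\|\matr B_{\tau,I}(a_\tau-a_\tau^*)\|^2+Ck_0(\sigma_\tau-\sigma_\tau^*)^2\big)
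\le Ce^{C'k_0|\delta_\tau|^2}.
\]
Neither $C'$ nor $c'$ depends on $\beta_0$, so we may choose $C'\beta_0<c'$. As $|\delta_\tau|\le|\delta_t|$, \eqref{dtail} and H\"older's inequality give $\EE[1_E\prod_{\tau\le t}\ell_\tau]\le C$.

Now let $\Phi$ be a function of $(z_i^{t+1})_{i\in I}$. The kernels $p_\tau$ are those of the effective process and involve only the rows in $I$. Conditioning successively on $\mathfrak F_t,\ldots,\mathfrak F_0$ therefore gives $\EE[\Phi^21_E/\prod_{\tau\le t}\ell_\tau]\le\langle\Phi^2\rangle$. The Cauchy--Schwarz inequality yields \eqref{L2} at $t+1$.
\end{IEEEproof}

\subsection{A single row}
\begin{lemma}\label{bias}
For each $p$ there is a constant $C$ such that $|\EE g(z_1)-\langle g\rangle|\le C/K$ for all Borel $g$ with $|g(z)|\le(1+|z|)^p$.
\end{lemma}

\begin{IEEEproof}
The difference vanishes for functions of $z^0$. Assume the claim, for all $p$, for functions of $z^t$. Applied to $b_tb_t^\dagger$ and combined with \eqref{Xi}, it gives $|\EE\delta_t|\le C/K$.

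Let $g$ be a function of $z^{t+1}$. By \eqref{Xi} and \eqref{mom}, we may insert or remove the indicator of $\{|\delta_t|\le u_0,\ |z_1^t|\le K^{1/4}\}$ in the expectations below at a cost $O(1/K)$. On this event, given $\mathfrak F_t$, the first entry of $\matr o_t$ is distributed as $(1-b_t^\dagger S_t^{-1}b_t/K)^{1/2}\,\tilde o$, where $b_t=b_t(z_1^t)$. The density of $\tilde o$ is proportional to $(1-u^2/K)_+^{(K-2t-4)/2}$. It differs from the standard Gaussian density by at most $CK^{-1}(1+u^4)e^{-u^2/4}$.

For $\sigma$ near $\sigma_t^*$, the integral $\int g(z^t,r)\mathcal N(r;a,\sigma^2)\,{\rm d}r$ is smooth in $(a,\sigma)$. Its derivatives up to order two are bounded by $C(1+|z^t|+|a|)^p$, with no regularity of $g$ required. Taylor's formula gives
\[
\EE[g(z_1^{t+1})\mid\mathfrak F_t]=g_0(z_1^t)+g_1(z_1^t)^\dagger\delta_t+O\big((1+|z_1^t|)^{p+2}(|\delta_t|^2+K^{-1})\big),
\]
where $g_0=\langle g\mid z^t\rangle$ and $|g_0|+|g_1|\le C(1+|z^t|)^{p+1}$.

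The remainder has mean $O(1/K)$ by \eqref{Xi} and \eqref{mom}. By induction, $\EE g_0(z_1^t)=\langle g\rangle+O(1/K)$. Finally, let $\bar g_1$ be the average of $g_1$ over all rows. Since $\delta_t$ is symmetric in the rows,
\[
\EE[g_1(z_1^t)^\dagger\delta_t]=\langle g_1\rangle^\dagger\EE\delta_t+\EE[(\bar g_1-\langle g_1\rangle)^\dagger\delta_t]=O(1/K),
\]
again by \eqref{Xi} and \eqref{mom}.
\end{IEEEproof}

\subsection{Proof of the upper bound in Theorem~\ref{T1}}
Take $E$ and $k_0$ from Lemma~\ref{block} with $t=T$. Since $\Delta_{k,K}$ is at most one and is nondecreasing in $k$, it suffices to prove both bounds for $k\le k_0$.

Let $L_k$ be the density of the measure $\PP(\{(z_1,\ldots,z_k)\in\cdot\,\}\cap E)$ relative to ${\rm P}^{\otimes k}$. Then
\begin{equation}
2\Delta_{k,K}=\langle|L_k-1|\rangle+O(e^{-cK}).\label{TVL}
\end{equation}
By \eqref{L2}, the symmetric function $L_{k_0}$ has $\langle L_{k_0}^2\rangle\le C$. Its Hoeffding decomposition is $L_{k_0}=\sum_{I\subseteq[k_0]}l_{|I|}(z_I)$, where each $l_j$ has mean zero in each argument and the terms are orthogonal. Integrating out rows gives
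\[
L_k=l_0+\sum_{i\le k}l_1(z_i)+Z_k,\qquad Z_k\triangleq\sum_{I\subseteq[k],\,|I|\ge2}l_{|I|}(z_I).
\]
Since $\binom kj\le(k/k_0)^j\binom{k_0}j$,
\begin{equation}
\langle Z_k^2\rangle=\sum_{j\ge2}\binom kj\langle l_j^2\rangle\le(k/k_0)^2\langle L_{k_0}^2\rangle\le C(k/K)^2.\label{high}
\end{equation}
Also $l_0=\PP(E)=1-O(e^{-cK})$. Lemma~\ref{bias} applied to $(1+|z|)^p\operatorname{sgn}l_1(z)$ gives, for every $p$,
\begin{equation}
\langle(1+|z|)^p|l_1|\rangle\le C/K.\label{low}
\end{equation}
Thus $\langle|L_k-1|\rangle\le Ck/K$, and \eqref{TVL} proves the upper bound.

\subsection{Proof of the lower bound in Theorem~\ref{T1}}
Let $w\triangleq e(0)r(0)$ and $q_0\triangleq\mathcal C(0,0)>0$. By \eqref{eff} and \eqref{cov}, $\langle w\rangle=0$ and $\langle w^2\rangle=c_2q_0^2+\xi q_0$. The vector $\matr e(0)$ is independent of $(\matr J,\matr\nu)$. So \eqref{err} and invariance give
\[
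\EE\Big(\sum_{i\le K}w_i\Big)^2=\EE\|\matr e(0)\|^4\,\frac{\EE[(\tr\matr J)^2+2\tr\matr J^2]}{K(K+2)}+\EE\|\matr e(0)\|^2\Big(\xi-\frac{\EE\tr\matr J}K\Big).
\]
By \eqref{rigid}, this equals $K(2c_2q_0^2+\xi q_0+o(1))$. Since $\EE w_1^2\to\langle w^2\rangle$, we obtain $\EE w_1w_2=(c_2q_0^2+o(1))/K$.

Put $\Phi\triangleq k^{-1}\sum_{i\ne j\le k}w_iw_j$. For $k\ge2$,
\[
\langle\Phi(L_k-1)\rangle=(k-1)\,\EE[w_1w_21_E]\ge ck/K.
\]
Under ${\rm P}^{\otimes k}$ we have $\langle\Phi^4\rangle\le C$ and $\langle\Phi^2\mid z_1\rangle\le C(1+w_1^2)$. With \eqref{high} and \eqref{low}, these give $\langle\Phi^2|L_k-1|\rangle\le Ck/K$. Therefore
\[
\langle|L_k-1|\rangle\ge\frac{\langle\Phi(L_k-1)\rangle^2}{\langle\Phi^2|L_k-1|\rangle}\ge c\,\frac kK,
\]
and \eqref{TVL} completes the proof of Theorem~\ref{T1}.\hfill$\blacksquare$

\section{The Limiting Likelihood Ratio}
Put $F_I(g)\triangleq K^{-1/2}\sum_{i\in I}g(z_i)$ and $F\triangleq F_{[K]}$. Through \eqref{innov} we regard $\zeta_t$ as a function of a row, and we define
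\[
s_t\triangleq\big((S_t^*)^{-1/2}b_t\zeta_t,\ (\zeta_t^2-1)/\sqrt2\big),\qquad v^t\triangleq b_tb_t^\dagger-S_t^*.
\]
The entries of $s_t$ and $v^t$ lie in the span of $v$. Moreover, $\langle s_t\mid z^t\rangle=0$ and $\langle s_ts_t^\dagger\rangle={\bf I}$.

\subsection{Conditioned systems}
A \emph{conditioned system} with $K$ rows starts from iid signals and an independent input $\Theta_K$ of fixed dimension. It evolves by \eqref{innov}, except that, given the past $\mathfrak F_t$, the Gaussian vector $\matr\zeta_t$ of innovations is conditioned on
\begin{equation}
F(s_t)=U_t\triangleq H_{t,K}(F(v^t),\Theta_K).\label{constraint}
\end{equation}
We require that $H_{t,K}$ converge locally uniformly to a linear map $H_t$. If $\matr B_t$ is rank deficient or \eqref{constraint} does not define a sphere of positive radius, any rule that preserves exchangeability may be used.

The dynamics \eqref{mf} is a conditioned system with $\Theta_K=\sqrt K(\Xi-\Xi^*)$. Indeed, its innovation vector is uniform on the sphere
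\[
\matr B_t^\dagger\matr\zeta_t=\frac{KS_t(a_t-a_t^*)}{\sigma_t^*},\qquad
\|\matr\zeta_t\|^2=K\,\frac{(a_t-a_t^*)^\dagger S_t(a_t-a_t^*)+\sigma_t^2}{\sigma_t^{*2}}.
\]
So $U_t$ is $\sqrt K$ times a function of $\delta_t$ that is smooth near $0$ and vanishes there, and $H_t$ is its derivative.

Let $|I|/K\to\beta\in(0,1)$, and suppose that the averages of $b_tb_t^\dagger$ over $I$ and over $I^c$ tend to $S_t^*$. By Stirling's formula, the density \eqref{bayes} of $\matr\zeta_{t,I}$ satisfies
\begin{equation}
\ell_t=\kappa(U_t,F_I(s_t))+o(1),\qquad
\kappa(U,y)\triangleq\frac{\mathcal N(U-y;0,(1-\beta){\bf I})}{\mathcal N(U;0,{\bf I})},\label{LAN}
\end{equation}
uniformly for bounded $U_t$ and $F_I(s_t)$. Note that
\begin{equation}
\int\kappa(U,y)\,\mathcal N(y;0,\beta{\bf I})\,{\rm d}y=1\quad\text{for every }U.\label{one}
\end{equation}

\begin{lemma}\label{CLT}
Suppose that $\Theta_K\Rightarrow\Theta$ in a conditioned system. For every vector $g$ of tame functions with $\langle g\rangle=0$, we have $(F(g),\Theta_K)\Rightarrow(M\Theta+G,\Theta)$, where $G$ is centered Gaussian and independent of $\Theta$. The matrix $M$ and the covariance of $G$ depend on the system only through the maps $H_t$.
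\end{lemma}

\begin{IEEEproof}
For functions of $z^0$ this is the ordinary central limit theorem. Assume it for functions of $z^t$. Then $U_t$ is tight, and the average of any tame function of $z^t$ over all rows converges in probability to its ${\rm P}$-mean. By exchangeability, so does its average over any positive fraction of the rows. In particular, the conditioning \eqref{constraint} takes place with probability tending to one.

For a function $g$ of $z^{t+1}$, put $g^\perp\triangleq g-\langle g\mid z^t\rangle-\langle gs_t^\dagger\rangle s_t$. Then
\begin{equation}
F(g)=F(\langle g\mid z^t\rangle)+\langle gs_t^\dagger\rangle H_t(F(v^t),\Theta_K)+F(g^\perp)+o_{\PP}(1).\label{rec}
\end{equation}
The induction hypothesis covers the first two terms. It remains to show that $F(g^\perp)$ is asymptotically $\mathcal N(0,\Sigma)$ and independent of $\mathfrak F_t$, where $\Sigma\triangleq\langle g^\perp g^{\perp\dagger}\rangle$.

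Let $|I|/K\to\beta\in(0,1)$ and condition on $\mathfrak F_t$. If the innovations were unconditioned, Lyapunov's theorem would make $F_I(g^\perp)$ and $F_I(s_t)$ asymptotically independent Gaussians with covariances $\beta\Sigma$ and $\beta{\bf I}$. By \eqref{LAN}, \eqref{one} and Le Cam's lemmas, the conditioning leaves the limit of $F_I(g^\perp)$ unchanged along every bounded sequence of values of $U_t$. The same argument applied to $I^c$ gives $F_{I^c}(g^\perp)\Rightarrow\mathcal N(0,(1-\beta)\Sigma)$. Letting $\beta\uparrow1$ proves the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{T2}}
Part (a) is Lemma~\ref{CLT} with $g=v$, since $\sqrt K(\Xi-\Xi^*)$ has a centered Gaussian limit.

For (b), let $I=[k]$ and introduce a hybrid law $\tilde\PP$. Under $\tilde\PP$, the rows in $I$ are iid with law ${\rm P}$, independent of $\Xi$ and of the other signals. At each step, the innovations in $I^c$ are conditioned on
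\[
F_{I^c}(s_t)=U_t-F_I(s_t),
\]
with $U_t$ computed from all rows by \eqref{constraint}. If $\matr B_{t,I^c}$ is rank deficient or this constraint is not a sphere of positive radius, we leave them unconditioned and set $\ell_t=0$. Otherwise $\ell_t$ is the ratio \eqref{bayes}. The true transition kernel dominates $\ell_t$ times the hybrid kernel, so
\begin{equation}
\tilde L_k\triangleq\frac{{\rm dQ}_k}{{\rm dP}^{\otimes k}}\ \ge\ \tilde\EE\Big[\prod_{t<T}\ell_t\ \Big|\ z_I\Big].\label{hybrid}
\end{equation}

Outside a null set, $F_I(v^t)$ and $F_I(s_t)$ are linear functions of $Y_k$. Under $\tilde\PP$, the rows in $I^c$ therefore form a conditioned system with $K-k$ rows and input $(\Theta_K,Y_k)$. Fix any sequence of values $z_I$ with $Y_k\to y$. Then $F_I(s_t)\to y_t\triangleq\sqrt\beta\langle s_tv^\dagger\rangle y$. By Lemma~\ref{CLT}, the $U_t$ converge jointly in law to variables $U_t(y)$, which are linear in $y$ up to a Gaussian term. By \eqref{LAN} and Fatou's lemma, the right side of \eqref{hybrid} has lower limit at least
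\[
\Upsilon(y)\triangleq\EE\prod_{t<T}\kappa(U_t(y),y_t).
\]

Let $Y$ be standard Gaussian. We claim that $\Upsilon(Y)$ has mean one. By Lemma~\ref{CLT} with random input, the variables $(U_t(y),y_t)_{t<T}$ at $y=Y$ are the limit of $(U_t,F_I(s_t))_{t<T}$ under $\tilde\PP$. Under that law, $F_I(s_t)$ is asymptotically $\mathcal N(0,\beta{\bf I})$ given $\Xi$ and the past of all rows. So $y_t$ is independent of $U_0,\ldots,U_t$ and $y_0,\ldots,y_{t-1}$. Applying \eqref{one} for $t=T-1,\ldots,0$ proves the claim.

Under ${\rm P}^{\otimes k}$, the pair $(\tilde L_k,Y_k)$ is tight. Any subsequential limit $(L,Y)$ satisfies $L\ge\Upsilon(Y)$ almost surely and $\EE L\le1$. Hence $L=\Upsilon(Y)$. By Le Cam's lemmas, the limit law of $Y_k$ under ${\rm Q}_k$ has density $\Upsilon\,\mathcal N(\cdot\,;0,{\bf I})$.

We now compute this law in a second way. Given the unordered collection of all rows, the first $k$ are a sample without replacement. By \eqref{mom}, the empirical covariance of $v$ tends to ${\bf I}$ and its empirical fourth moments are bounded in probability. The central limit theorem for such samples \cite{Hajek} gives, conditionally, $Y_k-\sqrt{k/K}\,Y_K\Rightarrow\mathcal N(0,(1-\beta){\bf I})$. With (a), we get $Y_k\Rightarrow\mathcal N(0,\Gamma_\beta)$. This identifies $\Upsilon$ almost everywhere and proves \eqref{LR}.

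The limit of $\tilde L_k$ is positive, so the contiguity is mutual. The convergence \eqref{profile} follows from $\Delta_{k,K}=\langle(1-\tilde L_k)_+\rangle$. Its limit is positive by Theorem~\ref{T1} and less than one because $\Gamma_\beta$ is nonsingular.

For (c), put $w'\triangleq(e(1)-e(0))(r(2)-r(0))-(e(2)-e(0))(r(1)-r(0))$. By \eqref{sym}, $\sum_iw'_i=0$. Lemma~\ref{bias} then gives $\langle w'\rangle=0$, so $w'$ lies in the span of $v$. It is nonzero in $L^2({\rm P})$, since it equals $\sigma_2^*(e(1)-e(0))\zeta_2$ plus a function of $z^2$. Thus $\Gamma$ has a null direction, in which $\Gamma_\beta$ has variance $1-\beta$. The limit \eqref{profile} therefore tends to one as $\beta\uparrow1$. Part (c) follows from (b) and the monotonicity of $\Delta_{k,K}$ in $k$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{Cor}}
Let $k/K\to\beta\in(0,1)$, and let $N_k$ count the $i\le k$ with $z_i\in D_K$. Under ${\rm P}^{\otimes k}$, $N_k$ is asymptotically Poisson of mean $\beta\varrho$. Replace each row in $D_K$ by a fresh draw from ${\rm P}(\cdot\mid D_K^c)$. The new array is independent of $N_k$. The replacement changes $Y_k$ by $o_{\PP}(1)$, because $N_k$ is tight and $\max_i|v(z_i)|=o_{\PP}(\sqrt k)$. So $N_k$ and $Y_k$ are asymptotically independent.

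By \eqref{LR} and Le Cam's lemmas, $N_k$ has the same Poisson limit under ${\rm Q}_k$. By exchangeability, the count in the other $K-k$ rows is asymptotically Poisson of mean $(1-\beta)\varrho$. Letting $\beta\uparrow1$ finishes the proof.\hfill$\blacksquare$

\subsection{Example: The matched filter}
Take $T=1$, $f_0=0$ and $x=\pm1$ with equal probabilities. Then $\sigma^2\triangleq\mathcal C_\phi(0,0)=\xi+c_2$ and $v=(er/\sigma,\ (r^2-\sigma^2)/(\sqrt2\sigma^2))^\dagger$. In Lemma~\ref{free} we have $\hat{\matr e}(0)=\sqrt K\matr\varepsilon_0/\|\matr\varepsilon_0\|$. Up to $O_{\PP}(1)$, the sums $\sum_ie_ir_i$ and $\sum_i(r_i^2-\sigma^2)$ are therefore the sums over the eigenvalues of
\[
\lambda(\varepsilon_0^2-1)+\varepsilon_0\hat\nu\qquad\text{and}\qquad
(\lambda^2-c_2)(\varepsilon_0^2-1)+2\lambda\varepsilon_0\hat\nu+\hat\nu^2-(\xi-\lambda).
\]
Using $\langle\lambda^3\rangle=c_3$ and $\langle\lambda^4\rangle=c_4+2c_2^2$, we find
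\[
\Gamma={\bf I}+\begin{pmatrix}c_2/\sigma^2&\sqrt2(c_3-c_2)/\sigma^3\\ \sqrt2(c_3-c_2)/\sigma^3&(c_4-2c_3+c_2)/\sigma^4\end{pmatrix}.
\]
Here the effective process depends on the ensemble only through $c_2$, whereas the joint law of a positive fraction of the rows also depends on $c_3$ and $c_4$.

\section{Summary and Outlook}
The factorization predicted by DFT holds in total variation for $k$ components exactly when $k=o(K)$, with an error of exact order $k/K$ for $k\ge2$. For a fixed fraction $\beta<1$ of the components, all the remaining dependence is carried by the fluctuations of the order parameters. Counts of rare events are unaffected by it, even over all $K$ components.

The results concern a fixed horizon, non-linear updates with non-random coefficients, and laws averaged over the observation matrix. We have not tracked the dependence of the constants on $T$, and for general $T$ we obtain $\Gamma$ by a recursion only. It would be useful to express $\Gamma$ directly through the R-transform, and to decide whether the constants stay bounded in $T$ when the algorithm converges to a stable fixed point.

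\end{document}
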